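\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite,algorithm,algpseudocode}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\title{\LARGE\bf Sharp Error Bounds for Resilient Multi-Agent $Q$-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately a peer-to-peer network can learn the optimal $Q$-values of its regular agents when each of them has up to $F$ Byzantine neighbors. Let $R$ be the spread of the regular agents' own optimal $Q$-values, $g$ the action gap of the team, and $\gamma$ the discount factor. The existing guarantee for $(2F+1)$-robust networks is an error of at most $R$, with the optimal policy learned if $g\ge 2R$. We show that no algorithm achieves this error in general. Among algorithms that are exact for identical costs, the best possible error is
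$R+\gamma(2R-g)_+^2/(4R(1-\gamma))$.
We give an algorithm that attains it almost surely, and whose error decreases further on well-connected networks. We determine the optimal error on each individual network up to an absolute constant, outside a window of gaps just below $2R$. On a complete network of $N$ agents, the error for $g\ge2R$ drops from $R$ to $FR/(N-F)$, and the optimal policy is learned whenever $g>4FR/((N-F)(1-\gamma))$.
\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning (MARL), agents with private costs observe a common environment and seek a policy that minimizes their average long-term cost. The $QD$-learning algorithm of \cite{kar2013} solves the tabular problem by adding a consensus term to each agent's $Q$-learning update. Actor-critic methods with function approximation are developed in \cite{zhang2018}.

These algorithms rely on every agent reporting truthfully. Filters that discard extreme messages provide protection in consensus \cite{leblanc2013,vaidya2012} and optimization \cite{sundaram2019}. They have been carried over to policy evaluation \cite{wu2020} and actor-critic learning \cite{ye2024}, where they give convergence to a neighborhood of the desired solution. Some error is unavoidable when the costs differ \cite{hairi2024}. Exact convergence has recently been obtained under the weaker model in which links are attacked but all agents are honest \cite{lee2026a,lee2026b}, and robust $Q$-learning in the federated setting is studied in \cite{maity2026}. The closest work to ours is that of Xie, Mou and Sundaram \cite{xie2021}; see also \cite{xie2024}. Theorem~1 of \cite{xie2021} states that, on a $(2F+1)$-robust network with $F$-local Byzantine agents, filtered $QD$-learning has asymptotic error at most $R$, the largest distance between the optimal $Q$-values of two regular agents. It also states that the optimal policy is learned if the optimal $Q$-values of different actions are $2R$ apart.

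In this paper, we determine what can be guaranteed in terms of $R$ and the action gap $g$. We first show that the radius $R$ cannot be achieved in general by any algorithm, and that the algorithm of \cite{xie2021} can exceed it by a factor of order $1/(1-\gamma)$ even under the separation condition. We then propose an algorithm in which agents exchange their own $Q$-values and advantages, and learn a correction locally. Its error is at most
\begin{equation}\label{eq:rho}
\rho(\lambda)=R\Big(\lambda+H\min\big\{\delta^2,\;2\lambda,\;\lambda(2\delta+H\delta^2)\big\}\Big),
\qquad H=\frac{\gamma}{1-\gamma},\quad \delta=\Big(1-\frac{g}{2R}\Big)_+ .
\end{equation}
Here $\lambda\in[0,1]$ measures the accuracy of a scalar averaging protocol. The trimmed mean gives $\lambda\le1$ on every $(2F+1)$-robust network, $\lambda=2F/N$ on complete networks, and $\lambda=O(F\log N/d)$ on $d$-regular expanders with $F\ge1$. Finally, we prove lower bounds. The radius $\rho(1)=R(1+H\delta^2)$ is exactly optimal for the class of $(2F+1)$-robust networks. For a graph parameter $\lambda^*$, the radius $\rho(\lambda^*)$ is attainable on each network and is optimal there up to an absolute constant, except for gaps just below $2R$.

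\textit{Organization:} Section~\ref{sec:problem} describes the model. Section~\ref{sec:local} relates the optimal $Q$-values of a team to those of its members. Section~\ref{sec:resilient} presents the limitations of the existing guarantee, our algorithm and the main results. Section~\ref{sec:conclusion} concludes.

\textit{Notation:} We write $\|\cdot\|$ for the maximum norm, $x_+=\max\{x,0\}$, and a.s.\ for almost surely. A \emph{table} is a real function of state-action pairs. For a table $d$, we let $(\min d)(i)=\min_u d(i,u)$. A function of the state is also regarded as a table that does not depend on the action. Inequalities and limits of tables are entrywise.

\section{Problem Formulation}\label{sec:problem}

The agents are the nodes $\cV=\{1,\dots,N\}$, $N\ge2$, of a fixed directed graph $\cG$. In each time step, agent $n$ receives a message from each of its in-neighbors, which form the set $\cN_n$. The agents are divided into a nonempty set $\cR$ of regular agents and a set $\cA$ of adversaries. The regular agents do not know this division.

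A global controller drives a Markov chain $\{x_t\}$ on a finite set $\cX$ using actions $\{u_t\}$ from a finite set $\cU$. The transition probabilities are $p_{ij}^u$, and we write $(PW)(i,u)=\sum_jp_{ij}^uW(j)$. All agents see the states and actions. Agent $n$ also sees its own random cost $c_n(x_t,u_t)$.

Fix $\gamma\in(0,1)$. For a table $d$, let $Q[d]$ be the unique solution of $Q=d+\gamma P\min Q$, and let $V[d]=\min Q[d]$. For each regular agent, define the local optimal $Q$-values, values and advantages by
\[
q_n=Q[\mathbb{E}c_n],\qquad v_n=\min q_n,\qquad a_n=q_n-v_n\ge0 .
\]
A bar denotes the average over $\cR$. As in \cite{xie2021}, the goal is to learn
\[
Q^*=Q[\mathbb{E}\bar c],\qquad V^*=\min Q^*,
\]
and a policy $\pi^*$ that attains this minimum.

\begin{defn}[$(R,g)$-instance]
An \emph{instance} consists of the controlled chain, the controller, the set $\cA$ and the costs of the regular agents. Its \emph{spread} is $\max_{n,l\in\cR}\|q_n-q_l\|$. For $R>0$ and $g\ge0$, it is an \emph{$(R,g)$-instance} if its spread is at most $R$ and $Q^*(i,u)\ge V^*(i)+g$ for all $i$ and all $u\ne\pi^*(i)$.
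\end{defn}

\begin{remark}
The choice $g=0$ imposes no separation. The condition in \cite{xie2021}, which concerns all pairs of actions, allows $g=2R$. Our algorithm uses neither $R$ nor $g$. Throughout, $H$, $\delta$ and $\rho$ are as in \eqref{eq:rho}.
\end{remark}

\section{$Q$-Learning from Local Optimal Values}\label{sec:local}

Before considering attacks, we study how $Q^*$ can be recovered from the tables $q_n$. The propositions in this section are proved in the appendix.

\begin{assum}\label{as:sampling}
Given the states and actions up to time $t$ and the costs before time $t$, on the event $\{(x_t,u_t)=(i,u)\}$ the state $x_{t+1}$ has law $p^u_{i\,\cdot}$, and the cost of each regular agent $n$ has the law of an integrable random variable $c_n(i,u)$.
\end{assum}

\begin{assum}\label{as:visits}
Every state-action pair is visited infinitely often, a.s.
\end{assum}

In \cite{xie2021}, only the conditional mean of the cost is prescribed. We prescribe its law solely to make the sample means converge, and any other condition that ensures this would do.

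\subsection{An Equivalent Expression for $Q^*$}

We use the following standard facts. The map $d\mapsto V[d]$ is monotone and positively homogeneous. The table $Q[d]$ is continuous in $(d,P)$, and $\|Q[d]-Q[d']\|\le\|d-d'\|/(1-\gamma)$. Iterating the Bellman operator shows that, for a function $W$ of the state and a constant $e$,
\begin{equation}\label{eq:sub}
d+\gamma PW\ge W-e\quad\Longrightarrow\quad V[d]\ge W-\frac{e}{1-\gamma}.
\end{equation}

\begin{prop}[Decomposition]\label{prop:decomp}
Let $W=V[\bar a]\ge0$. Then $Q^*=\bar q+\gamma PW$ and $V^*=\bar v+W$. In particular,
\begin{equation}\label{eq:adv}
Q^*-V^*=\bar a+\gamma PW-W .
\end{equation}
\end{prop}

This is a case of potential-based shaping \cite{ng1999}. Corrections of this kind, and the idea of learning them, appear in work on task composition \cite{hunt2019,adamczyk2023}. The function $W$ is the average loss that the agents suffer by having to share one policy. Our results rest on the following bound for it.

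\begin{prop}[Cost of sharing a policy]\label{prop:key}
Every $(R,g)$-instance satisfies
\[
0\le W\le\frac{\delta^2R}{1-\gamma}.
\]
Moreover, $W=0$ if $2\delta|\cR|\le1$.
\end{prop}

\begin{remark}\label{rem:noconflict}
If $g\ge2R$, then $W=0$, and \eqref{eq:adv} gives $a_n(i,\pi^*(i))=0$ for all $n\in\cR$. Thus the separation condition of \cite{xie2021} can hold only if $\pi^*$ is already optimal for every regular agent individually.
\end{remark}

\subsection{Convergence of $Q$-Learning with Varying Inputs}

Let $1/\alpha_t$ be the number of times $s\le t$ with $(x_s,u_s)=(x_t,u_t)$. For sequences of tables $b=\{b_t\}$ and $d=\{d_t\}$, let $\cL(b,d)$ be the sequence $\{X_t\}$ with $X_0=0$ in which only the visited entry changes, according to
\begin{equation}\label{eq:L}
X_{t+1}(x_t,u_t)=(1-\alpha_t)X_t(x_t,u_t)+\alpha_t\Big(b_t(x_t,u_t)+\gamma\min_{u}\,(d_t+X_t)(x_{t+1},u)\Big).
\end{equation}

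\begin{prop}[Tracking]\label{prop:track}
Let Assumptions~\ref{as:sampling} and \ref{as:visits} hold, and let $X=\cL(b,d)$ and $X'=\cL(b',d')$.
\begin{itemize}
\item[(a)] On every trajectory that visits each pair infinitely often, if $\limsup_t(b_t-b_t')\le0$ and $\limsup_t(d_t-d_t')\le0$, then $\limsup_t(X_t-X_t')\le0$.
\item[(b)] If $b$ and $d$ are fixed deterministic tables, then $X_t\to b+\gamma PV[b+d]$ a.s.
\end{itemize}
\end{prop}

Part (a) holds path by path, so it applies to inputs that are influenced by an adversary.

\section{Resilient $Q$-Learning with Optimal Error}\label{sec:resilient}

We now introduce the adversaries. After describing two limitations of the existing result, we give our algorithm, bound its error, and show that the bound is optimal. The first two definitions follow \cite{leblanc2013}.

\begin{defn}[Byzantine agents]
A \emph{Byzantine} agent knows the graph and all private information of the other agents, including their random choices, and may send any message on each outgoing edge. A set $\cS\subset\cV$ is \emph{$F$-local} if $|\cN_n\cap\cS|\le F$ for all $n\notin\cS$.
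\end{defn}

\begin{defn}[$r$-robust graphs]
A set $\cS$ is \emph{$r$-reachable} if $|\cN_n\setminus\cS|\ge r$ for some $n\in\cS$. The graph is \emph{$r$-robust} if, of any two disjoint nonempty sets of nodes, at least one is $r$-reachable.
\end{defn}

\begin{assum}\label{as:byz}
The graph $\cG$ is $(2F+1)$-robust, and $\cA$ is an $F$-local set of Byzantine agents.
\end{assum}

A missing or malformed message is read as zero. If agent $n$ holds the estimate $Q_t^n$, its \emph{error} is $\limsup_t\|Q_t^n-Q^*\|$. Theorem~1 of \cite{xie2021} states that the error is at most the spread. The next proposition shows that this is impossible.

\begin{prop}\label{prop:impossible}
Let $\cG$ be the complete graph on five nodes, which is $3$-robust. Let $F=1$ and $\gamma>3/4$. No algorithm guarantees that the error of every regular agent is a.s.\ at most the spread.
\end{prop}

\begin{proof}
Take one state and two actions, chosen uniformly at random. Let all five agents run the algorithm, agent $4$ with the costs $(3,0)$ and the others with the costs $(0,1)$. Then $q_n=c_n$ for each $n$. This is a valid execution both for $\cA=\{4\}$ and for $\cA=\{5\}$. In the first case the spread is $0$, so $Q_t^1\to(0,1)$ a.s. In the second case the spread is $3$ and $\bar c=(3/4,3/4)$. Both entries of $Q^*$ then equal $3/(4(1-\gamma))>3$, so the error of agent $1$ exceeds the spread.
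\end{proof}

The proof of Proposition~3 in \cite{xie2021} uses the inequality $c_l(i,u)-c_n(i,u)\le(1-\gamma)\max_{j,v}(q_l-q_n)(j,v)$, which fails in this example. One might hope that the algorithm of \cite{xie2021} is still accurate under separation. At the $k$-th visit to a pair, that algorithm takes a $Q$-learning step of size $\epsilon_k$ and adds $\beta\sum_l(Q^l_t-Q^n_t)$ to the visited entry. The sum is over the neighbors that remain after agent $n$ discards up to $F$ of the largest values above its own and up to $F$ of the smallest values below its own. The step sizes satisfy $\beta>0$, $\epsilon_k+(N-1)\beta<1$, $\epsilon_k\to0$ and $\sum_k\epsilon_k=\infty$.

\begin{prop}\label{prop:QDfails}
On the graph of Proposition~\ref{prop:impossible} with $F=1$, there is an instance that is a $(1,g)$-instance for every $g$, and an attack under which the algorithm of \cite{xie2021} has error $\frac{2-\gamma}{3(1-\gamma)}-\frac12$.
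\end{prop}

\begin{proof}
Take one action and two states that alternate. Agents $1,2$ have the costs $(1,-\gamma)$ in the two states, and agents $3,4$ have $(-\gamma,1)$. Their local optimal values are $(1,0)$ and $(0,1)$, and $Q^*=(\frac12,\frac12)$. All estimates start at zero, and agent $5$ always sends a value larger than all the others.

At state $i$, let $y_i^+$ be the common estimate of the two agents with cost $1$ there, and let $y_i^-$ be that of the other two. Put $\Delta_i=y_i^+-y_i^-$ and $y_i=(2y_i^++y_i^-)/3$. If $\Delta_i\ge0$, the consensus terms of the two pairs are $-\beta\Delta_i$ and $2\beta\Delta_i$. With $j$ denoting the other state, a visit to $i$ therefore gives
\begin{align*}
\Delta_i&\leftarrow(1-3\beta-\epsilon_k)\Delta_i+\epsilon_k(1+\gamma-\gamma\Delta_j),\\
y_i&\leftarrow(1-\epsilon_k)y_i+\epsilon_k\big((2-\gamma)/3+\gamma y_j-\gamma\Delta_j/3\big).
\end{align*}
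The first recursion keeps both $\Delta_i$ in $[0,(1+\gamma)/\gamma]$ and drives them to zero. The second is then a relaxed $\gamma$-contraction with a vanishing perturbation, so $y_i\to(2-\gamma)/(3(1-\gamma))$.
\end{proof}

The cause of this failure is that the bias of the filter enters the Bellman recursion and accumulates over the horizon. Our agents will instead learn $q_n$ without communicating, and then estimate the two terms in Proposition~\ref{prop:decomp} separately. For this they need an averaging protocol that controls relative error as well as absolute error.

For real numbers $z=(z_n)_{n\in\cR}$ with minimum $z_-$ and maximum $z_+$, and for $\lambda\in[0,1]$, let
\[
I_\lambda(z)=\big\{y\in[z_-,z_+]:\ (1-\lambda)(y-z_-)\le\bar z-z_-,\ \ (1-\lambda)(z_+-y)\le z_+-\bar z\big\}.
\]
This is a closed interval that contains $\bar z$ and grows with $\lambda$. Every $y\in I_\lambda(z)$ satisfies
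\begin{equation}\label{eq:I}
|y-\bar z|\le\lambda(z_+-z_-),\qquad\text{and}\qquad (1-\lambda)y\le\bar z\ \text{ if } z_-\ge0 .
\end{equation}
The first property is similar to the resilient averaging condition of \cite{farhadkhani2022}. The second will prevent the adversaries from inflating the correction term.

\begin{defn}[$\lambda$-averaging protocol]
Suppose that each regular agent $n$ starts with a number $z_n$ and holds $y_n(s)$ after $s$ rounds of a protocol. The protocol is \emph{$\lambda$-averaging} if there are $s_0$ and $\varepsilon_s\to0$ such that, for all $F$-local $\cA$, all inputs, all attacks, all $s\ge s_0$ and all $n,l\in\cR$,
\[
y_n(s)\in I_\lambda(z),\qquad |y_n(s)-y_l(s)|\le\varepsilon_s(z_+-z_-).
\]
\end{defn}

Fix such a protocol. Set $\theta=1$ if $\lambda\le1/2$, and $\theta=0$ otherwise. Divide time into consecutive epochs of lengths $N,N+1,N+2,\dots$. Each regular agent runs Algorithm~\ref{alg}.

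\begin{algorithm}
\caption{Resilient $Q$-Learning with Advantage Correction (agent $n$)}\label{alg}
\begin{algorithmic}[1]
\State Initialize the tables $c^n,q^n,\hat q^n,\hat a^n,Z^n$ to zero
\For{$t=0,1,2,\dots$}
\State If an epoch begins, start one copy of the protocol for each entry of $q_t^n$ and of $q_t^n-\min q_t^n$
\State Observe $x_t,u_t,x_{t+1}$ and the cost, and update the table $c_t^n$ of sample mean costs
\State Take one step \eqref{eq:L} of $q^n=\cL(c^n,0)$ and of $Z^n=\cL(0,\hat a^n)$
\State Run one round of each copy of the protocol
\State If the epoch ends, replace $\hat q^n$ and $\hat a^n$ by the two tables of outputs
\State Set $Q_{t+1}^n=\hat q_{t+1}^n+\theta Z_{t+1}^n$ and $V_{t+1}^n=\min Q_{t+1}^n$
\EndFor
\end{algorithmic}
\end{algorithm}

The simplest protocol is the iterated \emph{trimmed mean} of \cite{vaidya2012}. In each round, agent $n$ deletes the $F$ largest and the $F$ smallest values received, and averages the rest together with its own value. Let $B$ be the $N\times N$ matrix with $B_{nl}=1/(|\cN_n|+1-2F)$ for $l\in\cN_n\cup\{n\}$, and $B_{nl}=0$ otherwise.

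To describe a more accurate protocol, we use the reach sets of \cite{sakavalas2020}. For $n\notin\cS$, let $\cK_n(\cS)$ be the set of nodes, including $n$, that have a directed path to $n$ containing no node of $\cS$. Define
\begin{equation}\label{eq:lambda}
\lambda^*=\max_{n\in\cV}\ \max_{\substack{\cA_1,\cA_2\subseteq\cV\setminus\{n\}\\ F\text{-local}}}\Big(1-\frac{|\cK_n(\cA_1\cup\cA_2)|}{N-|\cA_1|}\Big).
\end{equation}
The following lemma is proved in the appendix.

\begin{lem}\label{lem:protocols}
Let $\cG$ be $(2F+1)$-robust.
\begin{itemize}
\item[(a)] For every $\tau\ge1$, the trimmed mean is $\lambda$-averaging with $\lambda=1-1/(N\max_{n,l}(B^\tau)_{nl})$. In particular, it is $1$-averaging.
\item[(b)] If the agents know $\cG$, there is a $\lambda^*$-averaging protocol.
\end{itemize}
\end{lem}

Our main result is the following.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:sampling}--\ref{as:byz} hold, and run Algorithm~\ref{alg} with a $\lambda$-averaging protocol. On every $(R,g)$-instance and under every attack, the following hold a.s.\ for all $n,l\in\cR$.
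\begin{itemize}
\item[(i)] The agents reach consensus: $Q_t^n-Q_t^l\to0$.
\item[(ii)] With $\rho$ as in \eqref{eq:rho} and $D=\max_{m\in\cR}\|q_m-Q^*\|$,
\[
\limsup_{t\to\infty}\|V_t^n-V^*\|\le\limsup_{t\to\infty}\|Q_t^n-Q^*\|\le\min\{\rho(\lambda),D\}.
\]
\item[(iii)] If $g\ge2R$, the error is at most $\lambda R$, and every limit point of $Q_t^n(i,u)$ lies between $\min_{m\in\cR}q_m(i,u)$ and $\max_{m\in\cR}q_m(i,u)$.
\item[(iv)] If $g\ge2R$ or $g>2\rho(\lambda)$, then $\pi^*$ is the unique greedy policy of $Q_t^n$ for all large $t$. The second condition holds whenever $g>4\lambda R/(1-\gamma)$.
\end{itemize}
\end{thm}

\begin{proof}
Put $\xi=\min\{2,2\delta+H\delta^2\}$ and $\mu=\min\{\delta^2,\lambda\xi\}$. Then $\xi\ge2\delta$ and $\rho(\lambda)=R(\lambda+H\mu)$.

\emph{Step 1: limit points.} The costs seen at successive visits to a pair are i.i.d., so $c_t^n\to\mathbb{E}c_n$ a.s. Proposition~\ref{prop:track} gives $q_t^n\to q_n$ a.s. Hence the inputs to the protocol converge to the entries of $q_n$ and $a_n$. Define deterministic tables $q^\pm$ and $a^\pm$ by
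\[
[q^-(i,u),q^+(i,u)]=I_\lambda\big((q_m(i,u))_{m\in\cR}\big),\qquad
[a^-(i,u),a^+(i,u)]=I_\lambda\big((a_m(i,u))_{m\in\cR}\big).
\]
The epochs grow, and the inequalities defining $I_\lambda$ are preserved under limits. Thus $\hat q_t^n$ and $\hat a_t^n$ are bounded, and their limit points lie in $[q^-,q^+]$ and $[a^-,a^+]$. Also, $\hat q^n_t-\hat q^l_t\to0$ and $\hat a^n_t-\hat a^l_t\to0$. Proposition~\ref{prop:track}(a) gives $Z_t^n-Z_t^l\to0$, which proves (i). Comparing $Z^n$ with $\cL(0,a^\pm)$ by Proposition~\ref{prop:track}, we obtain a.s.
\begin{equation}\label{eq:sandwich}
q^-+\theta\gamma PV[a^-]\le\liminf_tQ_t^n\le\limsup_tQ_t^n\le q^++\theta\gamma PV[a^+].
\end{equation}
By \eqref{eq:I}, $\|q^\pm-\bar q\|\le\lambda R$. Since $Q^*=\bar q+\gamma PW$, the bound $\rho(\lambda)$ will follow from
\begin{equation}\label{eq:goal}
\|\theta V[a^\pm]-W\|\le\frac{\mu R}{1-\gamma}.
\end{equation}
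If $\theta=0$, then $\lambda\xi\ge\delta\ge\delta^2$. Hence $\mu=\delta^2$, and \eqref{eq:goal} is Proposition~\ref{prop:key}. In Steps 2 and 3, let $\theta=1$, so that $\lambda\le1/2$.

\emph{Step 2: overestimation.} By \eqref{eq:I}, $0\le a^-\le\bar a\le a^+\le\bar a/(1-\lambda)$. Monotonicity and homogeneity give
\begin{equation}\label{eq:order}
0\le V[a^-]\le W\le V[a^+]\le W/(1-\lambda).
\end{equation}
By Proposition~\ref{prop:key}, $V[a^+]-W\le2\lambda W\le2\lambda\delta^2R/(1-\gamma)$. Since $2\lambda\delta^2\le\mu$, this proves \eqref{eq:goal} for $a^+$.

\emph{Step 3: underestimation.} We claim that
\begin{equation}\label{eq:claim}
a^-+\gamma PW-W\ge-\lambda\xi R .
\end{equation}
Fix $(i,u)$. The numbers $a_m(i,u)$, $m\in\cR$, have range at most $2R$. If $u\ne\pi^*(i)$, then by \eqref{eq:adv} and \eqref{eq:I} the left side of \eqref{eq:claim} is at least
\[
g-2\lambda R\ge-\lambda(2R-g)\ge-2\lambda\delta R\ge-\lambda\xi R .
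\]
Now let $u=\pi^*(i)$. If $a_m(i,u)>0$, agent $m$ has an optimal action $u'\ne u$ at $i$. Using $\bar q=Q^*-\gamma PW$ and $W\ge0$, we get
\[
a_m(i,u)=q_m(i,u)-q_m(i,u')\le2R+\bar q(i,u)-\bar q(i,u')\le2R-g+\gamma\|W\|\le(2\delta+H\delta^2)R .
\]
The numbers $a_m(i,u)$ are nonnegative, so their range is at most $\xi R$. Thus $a^-(i,u)\ge\bar a(i,u)-\lambda\xi R$, and \eqref{eq:adv} completes the proof of \eqref{eq:claim}.

By \eqref{eq:sub} and \eqref{eq:claim}, $W-V[a^-]\le\lambda\xi R/(1-\gamma)$. By \eqref{eq:order}, also $0\le W-V[a^-]\le W\le\delta^2R/(1-\gamma)$. This proves \eqref{eq:goal} for $a^-$.

\emph{Step 4: the bound $D$.} Let $\underline q=\min_{m\in\cR}q_m$, so that $0\le Q^*-\underline q\le D$. The left side of \eqref{eq:sandwich} is at least $\underline q\ge Q^*-D$. If $\theta=0$, the right side is at most $\max_mq_m\le Q^*+D$. If $\theta=1$, the definition of $I_\lambda$ and \eqref{eq:order} bound it by
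\[
\underline q+\frac{\bar q-\underline q+\gamma PW}{1-\lambda}\le\underline q+2(Q^*-\underline q)\le Q^*+D .
\]
Minimization over actions is nonexpansive, so (ii) follows.

\emph{Step 5: the policy.} If $g\ge2R$, then $\delta=0$ and $W=0$. Hence $Q^*=\bar q$, and $\theta V[a^\pm]=0$ by \eqref{eq:goal}. Now \eqref{eq:sandwich} gives (iii). In this case $D\le(1-1/|\cR|)R<g/2$. Under either condition in (iv), the error is therefore less than $g/2$, so $\pi^*(i)$ is eventually the unique minimizer of $Q_t^n(i,\cdot)$. Finally, $\rho(\lambda)\le\lambda R(1+2H)\le2\lambda R/(1-\gamma)$.
\end{proof}

We next compare Theorem~\ref{thm:main} with arbitrary algorithms. These may be randomized, may know $\cG$, $P$, $R$ and $g$, and may send messages of any size. We call an algorithm \emph{consistent} if its error is a.s.\ zero whenever all regular agents have the same deterministic costs. This holds for Algorithm~\ref{alg}, and for any algorithm whose error bound vanishes with the spread. We say that an algorithm \emph{incurs error $E$} if, for some $(R,g)$-instance satisfying Assumptions~\ref{as:sampling}--\ref{as:byz} and some attack, some regular agent has error at least $E$ with probability at least $1/2$. It \emph{learns the policy} if, for all such instances and attacks, every regular agent a.s.\ outputs $\pi^*$ for all large $t$. The next theorem is proved in the appendix.

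\begin{thm}\label{thm:lower}
Fix $\gamma\in(0,1)$, $R>0$ and $g\ge0$.
\begin{itemize}
\item[(a)] For all $F\ge1$ and $\varepsilon>0$, there is an undirected $(2F+1)$-robust graph on which every consistent algorithm incurs error $\rho(1)-\varepsilon=R(1+H\delta^2)-\varepsilon$. If $0<g<2R$, there is such a graph on which no algorithm learns the policy.
\end{itemize}
Now let $\cG$ be any $(2F+1)$-robust graph, and let $h=N-|\cA_1|$ for a maximizer in \eqref{eq:lambda}.
\begin{itemize}
\item[(b)] If $\delta=0$ or $\delta\ge4/h$, every algorithm incurs error $\rho(\lambda^*)/32$. If $\delta=0$, every consistent algorithm incurs error $\rho(\lambda^*)=\lambda^*R$.
\item[(c)] If $h\ge8$ and $0<g\le R\min\{1,\lambda^*/(128(1-\gamma))\}$, no algorithm learns the policy.
\end{itemize}
\end{thm}

\begin{remark}
By Theorems~\ref{thm:main} and \ref{thm:lower}(a), a consistent algorithm can achieve the radius $R$ on all $(2F+1)$-robust graphs, $F\ge1$, if and only if $g\ge2R$. Independent learners also achieve $\rho(1)$, although they do not agree. Robustness alone therefore guarantees agreement, while the gain in accuracy is governed by $\lambda^*$. On a given graph with $h\ge8$, the gap needed to learn the policy is of order $R\min\{1,\lambda^*/(1-\gamma)\}$. For small $\lambda^*$, this includes teams whose members prefer different policies, in contrast with Remark~\ref{rem:noconflict}. Some restriction on $\delta$ is needed in (b): if $\delta\le1/(2N)$, then $W=0$ by Proposition~\ref{prop:key}, and \eqref{eq:sandwich} and \eqref{eq:order} bound the error by $\lambda R$ for every $\gamma$.
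\end{remark}

\begin{remark}
With the trimmed mean, an agent sends two tables per step and needs no global information other than $F$, the epoch schedule and the bit $\theta$. On the complete graph, $\tau=1$ gives $\lambda=2F/N$. There the expression in \eqref{eq:lambda} is $|\cA_2\setminus\cA_1|/(N-|\cA_1|)$ with $|\cA_j|\le F$, so $\lambda^*=F/(N-F)$, and the trimmed mean loses at most a factor of two. On an undirected $d$-regular graph, $(1-\frac{2F}{d+1})B$ is symmetric and stochastic. If $\sigma<1$ is its second largest eigenvalue modulus, the entries of its $\tau$-th power are at most $1/N+\sigma^\tau$. Taking $\tau=\lceil2\ln N/(1-\sigma)\rceil$ gives $\lambda\le2F\tau/(d+1)+1/N$. The protocol of Lemma~\ref{lem:protocols}(b), in contrast, uses communication and computation that can be exponential in $N$ or larger.
\end{remark}

\begin{remark}
Since $D\le\max_{n,l\in\cR}\|\mathbb{E}c_n-\mathbb{E}c_l\|/(1-\gamma)$, Theorem~\ref{thm:main} retains the bound in terms of costs that is stated in \cite{xie2021}. Under separation, part (iii) sharpens the range bounds of \cite{xie2021} to hold entry by entry. Without separation, such an upper bound conflicts with accuracy, because $Q^*$ itself can exceed every local optimal value, as in Proposition~\ref{prop:impossible}.
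\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined the optimal asymptotic error of Byzantine-resilient $Q$-learning on $(2F+1)$-robust networks in terms of the spread of the local optimal $Q$-values and the action gap. An algorithm that averages local $Q$-values and advantages attains this error. With a suitable averaging protocol, it is also optimal up to constants on each network, for both values and policies, in the ranges covered by Theorem~\ref{thm:lower}. We have not addressed convergence rates, or the exact constant on a fixed network when $g<2R$.

\appendix

\subsection{Preliminary Lemmas}

The first lemma uses the consensus argument of \cite{leblanc2013}.

\begin{lem}\label{lem:consensus}
Under Assumption~\ref{as:byz}, the trimmed mean is well defined, and each round keeps the regular values within their previous range. Every $N$ rounds multiply the length of this range by at most $1-1/(2N^N)$.
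\end{lem}

\begin{proof}
If $F\ge1$, robustness applied to $\{n\}$ and $\cV\setminus\{n\}$ gives $|\cN_n|\ge2F+1$. Thus $|\cN_n|\ge2F$ in all cases. At most $F$ received values are adversarial, so each retained value lies between two regular values. This proves the first assertion.

Let the regular values have range $[m,M]$ at some round, with $m<M$, and put $\eta_j=(M-m)/(2N^j)$. After $j$ more rounds, let $\cS_j^+$ be the set of regular agents with values above $M-\eta_j$, and $\cS_j^-$ the set with values below $m+\eta_j$. These sets are disjoint. Every averaged value, including the agent's own, has weight at least $1/N$. Hence $\cS_{j+1}^\pm\subseteq\cS_j^\pm$.

If both sets are nonempty, one of them, say $\cS_j^+$, contains an agent with at least $2F+1$ neighbors outside it. At least $F+1$ of these are regular, so the agent retains a value that is at most $M-\eta_j$, and it is not in $\cS_{j+1}^+$. Therefore one of $\cS_N^\pm$ is empty, and the range has shrunk by at least $\eta_N$.
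\end{proof}

The second lemma is a simulation argument in the style of \cite{flm1986}.

\begin{lem}\label{lem:confuse}
Let $\cA_1,\cA_2$ be $F$-local sets that do not contain $n$. Put $\cR_j=\cV\setminus\cA_j$ and $\cK=\cK_n(\cA_1\cup\cA_2)$. Consider two instances with adversary sets $\cA_1$ and $\cA_2$, the same controlled chain and controller, and deterministic costs that agree on $\cK$. For every algorithm, there are attacks under which the outputs of agent $n$ have the same law in both instances.
\end{lem}

\begin{proof}
On a common trajectory, run one copy of each agent in $\cK$. For $j=1,2$, also run a $j$-copy of each agent in $\cR_j\setminus\cK$, with its costs from instance $j$. A $j$-copy receives the messages addressed to it by the agents in $\cK$ and by the other $j$-copies, and receives zero from $\cA_j$.

If $l\notin\cK$ is an in-neighbor of an agent in $\cK$, then $l\in\cA_1\cup\cA_2$, so $l$ has at most one copy. The agents in $\cK$ receive the messages of that copy, or zero if there is none. They receive each other's messages as usual.

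For each $j$, the agents in $\cK$ and the $j$-copies together form $\cR_j$, and all messages among them are delivered correctly. Their other incoming messages arrive on edges from $\cA_j$. The Byzantine agents can produce these by simulating the system just described. Hence this one system yields an execution of each instance.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:decomp}}

Averaging the local Bellman equations gives $\mathbb{E}\bar c=\bar q-\gamma P\bar v$. The table $Q=\bar q+\gamma PW=\bar v+\bar a+\gamma PW$ satisfies $\min Q=\bar v+W$. Hence $\mathbb{E}\bar c+\gamma P\min Q=Q$, and $Q=Q^*$ by uniqueness.

\subsection{Proof of Proposition~\ref{prop:key}}

Let $i$ maximize $W$, put $w=(1-\gamma)W(i)$, and suppose that $w>0$. Write $u^*=\pi^*(i)$, and omit $i$ from the notation. Since $\gamma PW\le\gamma W(i)$, equation \eqref{eq:adv} gives
\begin{equation}\label{eq:atmax}
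\bar a(u^*)\ge w,\qquad \bar a(u)\ge w+g\quad(u\ne u^*).
\end{equation}
Let $\cD=\{n\in\cR:a_n(u^*)>0\}$ and $p=|\cD|/|\cR|$. The set $\cD$ is nonempty, so there is an action other than $u^*$. Let
\[
\ell^*=\min_{n\in\cR}q_n(u^*),\qquad \ell^\circ=\min_{n\in\cR,\;u\ne u^*}q_n(u),
\]
and let $u^\circ\ne u^*$ attain the second minimum. Every regular agent has $q_n(u^*)\le\ell^*+R$ and $q_n(u^\circ)\le\ell^\circ+R$. Put $x=\ell^*+R-\ell^\circ$.

If $n\in\cD$, then $v_n\ge\ell^\circ$, so $a_n(u^*)\le x$ and $a_n(u^\circ)\le R$. If $n\notin\cD$, then $a_n(u^*)=0$ and $v_n\ge\ell^*$, so $a_n(u^\circ)\le2R-x$. Averaging and using \eqref{eq:atmax}, we obtain
\[
w\le px,\qquad w+g\le pR+(1-p)(2R-x).
\]
Multiply the first inequality by $1-p$ and the second by $p$, and add. The terms in $x$ cancel, leaving
\[
w\le p(2R-g)-p^2R\le p(2\delta-p)R\le\delta^2R .
\]
This proves the bound. Since $w>0$, it also gives $2\delta>p\ge1/|\cR|$, which proves the last assertion.

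\subsection{Proof of Proposition~\ref{prop:track}}

(a) Let $E_t=X_t-X_t'$ and $e_t=\max_{i,u}E_t(i,u)_+$. Fix $\varepsilon>0$. For large $t$, we have $b_t-b_t'\le\varepsilon$ and $d_t-d_t'\le\varepsilon$, so
\[
E_{t+1}(x_t,u_t)\le(1-\alpha_t)E_t(x_t,u_t)+\alpha_t(2\varepsilon+\gamma e_t).
\]
It follows that $\max\{e_t,2\varepsilon/(1-\gamma)\}$ is eventually nonincreasing, so $e=\limsup_te_t$ is finite. The step sizes of each entry have infinite sum, which gives $\limsup_tE_t(i,u)\le2\varepsilon+\gamma e$. Hence $e\le2\varepsilon/(1-\gamma)$. Let $\varepsilon\to0$.

(b) The sequence $X_t+d$ is the ordinary $Q$-learning iteration for the deterministic cost $b+d$. For a finite discounted problem with deterministic costs, $Q$-learning converges a.s.\ to the optimal $Q$-values if the step sizes are adapted, lie in $[0,1]$, and satisfy $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$ along the visits to each pair \cite{tsitsiklis1994}. Thus $X_t\to Q[b+d]-d=b+\gamma PV[b+d]$.

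\subsection{Proof of Lemma~\ref{lem:protocols}}

(a) Subtract $z_-$ from all values. By Lemma~\ref{lem:consensus}, the regular values then remain nonnegative. The $j$-th largest value retained by an agent is the $(F+j)$-th largest value received, so it is at most the $j$-th largest value received from a regular neighbor. The sum of the retained values is therefore at most the sum of the regular neighbors' values. In the original variables,
\[
y_n(s+1)-z_-\le\sum_{l\in\cR}B_{nl}\,(y_l(s)-z_-).
\]
Iterating gives $y_n(\tau)-z_-\le N\max_{m,l}(B^\tau)_{ml}\,(\bar z-z_-)$. The row sums of $B$ are at least one, so the stated $\lambda$ lies in $[0,1)$. The same argument for the negated values gives the other inequality defining $I_\lambda(z)$. Thus all regular values lie in this interval after $\tau$ rounds. By Lemma~\ref{lem:consensus}, they stay there and approach each other at a uniform geometric rate.

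(b) We flood values along paths and test them against candidate fault sets, as in \cite{dolev1982,pagourtzis2017,sakavalas2020}. A different min-max rule over subsets of agents is used in \cite{liu2021}.

In the first $N-1$ rounds, each input is forwarded along every simple directed path, labeled by that path. An agent accepts the value for a path only from its predecessor on the path. Agent $n$ then holds one value for each simple path ending at $n$, including its own input for the trivial path. If a path avoids $\cA$, its value is the input of its first node.

Call an $F$-local set $\cS\not\ni n$ \emph{plausible} if, for each $l\in\cK_n(\cS)$, all paths from $l$ to $n$ that avoid $\cS$ carry the same value. The true set $\cA$ is plausible. For plausible $\cS$ and $\cS'$, let $m(\cS,\cS')$ be the average, over $l\in\cK_n(\cS\cup\cS')$, of the value carried from $l$ by the paths avoiding $\cS\cup\cS'$. Agent $n$ computes
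\[
y_n=\max_{\cS}\min_{\cS'}m(\cS,\cS'),
\]
where both sets range over the plausible sets. Since $m$ is symmetric,
\[
\min_{\cS}m(\cA,\cS)\le y_n\le\max_{\cS}m(\cA,\cS).
\]
Each $m(\cA,\cS)$ is the average of the true inputs over a set $\cK\subseteq\cR$ with $|\cK|\ge(1-\lambda^*)|\cR|$. Therefore
\[
(1-\lambda^*)\big(m(\cA,\cS)-z_-\big)\le\frac1{|\cR|}\sum_{l\in\cK}(z_l-z_-)\le\bar z-z_- ,
\]
and the inequality involving $z_+$ follows in the same way. Hence each $m(\cA,\cS)$ lies in the interval $I_{\lambda^*}(z)$, and so does $y_n$. In all later rounds, the agents run the trimmed mean starting from the values $y_n$. Lemma~\ref{lem:consensus} completes the proof.

\subsection{Proof of Theorem~\ref{thm:lower}}

By scaling, let $R=1$. Then $g=2-2\delta$ whenever $\delta>0$. For a triple $(n,\cA_1,\cA_2)$, we construct pairs of instances as in Lemma~\ref{lem:confuse}, and we put $\lambda=1-|\cK|/|\cR_1|$. A subscript $j$ on $Q^*$ or $W$ refers to instance $j$. The lemma has three consequences.
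\begin{itemize}
\item Every algorithm incurs error $\|Q_1^*-Q_2^*\|/2$, by the triangle inequality.
\item If all regular agents have the same costs in instance $2$, every consistent algorithm incurs error $\|Q_1^*-Q_2^*\|$.
\item If the two optimal policies are unique and different, no algorithm learns the policy.
\end{itemize}

We specify an instance by prescribing the tables $q_l$ and setting $c_l=q_l-\gamma P\min q_l$. In all the pairs below, these tables agree on $\cK$ and have spread at most $1$. The controller chooses actions uniformly at random.

The constructions with several states have absorbing states. To satisfy Assumption~\ref{as:visits}, we finally mix $P$ with the uniform distribution, using a small weight, and recompute the costs from the same tables $q_l$. The spread does not change, and $Q_j^*$ varies continuously. It therefore suffices in these constructions to prove strict inequalities for the gaps and for $\|Q_1^*-Q_2^*\|$ before mixing.

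These constructions use an \emph{entry state} $e$, from which every action leads to a specified state $s$, and to which no action leads. We set $q_l(e,0)=z_l$ and $q_l(e,u)=z_l+g+1$ for $u\ne0$. Here $z_l=1$ for $l\in\cR_1\setminus\cK$ in instance $1$, and $z_l=0$ in all other cases. The gap at $e$ is $g+1$. By Proposition~\ref{prop:decomp},
\begin{equation}\label{eq:entry}
\Gamma:=Q_1^*(e,0)-Q_2^*(e,0)=\lambda+\gamma\big(W_1(s)-W_2(s)\big).
\end{equation}

\emph{Part (b).} Use the maximizer in \eqref{eq:lambda}, so that $\lambda=\lambda^*$ and $|\cR_1|=h$. Comparing with the triple in which $\cA_1$ and $\cA_2$ are exchanged shows that $|\cK|\le|\cR_2|\le h$. We may assume that $\lambda>0$, since $\rho(0)=0$. Let $\cU=\{0,1\}$.

If $\delta=0$, take a single state. Give the agents of $\cR_1\setminus\cK$ the values $(1,1+g)$ in instance $1$, and use $(0,g)$ in all other cases. Both gaps equal $g$, and $W_1=W_2=0$. Hence $\|Q_1^*-Q_2^*\|=\lambda$. The costs in instance $2$ are identical, so both assertions follow.

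Now let $\delta\ge4/h$. For $x\in[0,2]$ and a set $\cD$ of regular agents, call a state an \emph{$(x,\cD)$-state} if the agents in $\cD$ have the values $(1,1-x)$ there and the other regular agents have $(0,2-x)$. If $\cD$ is a fraction $p$ of the regular agents, then at this state
\begin{equation}\label{eq:gadget}
\bar a(0)=px,\qquad \bar q(1)-\bar q(0)=2-x-2p .
\end{equation}
Let $f$ be an absorbing $(\delta,\cD)$-state. If $p\le\delta/3$, its gap is at least $2-5\delta/3>g$, and $W(f)=p\delta/(1-\gamma)$. Put $k=\lfloor\delta h/4\rfloor\ge\delta h/8$.

Suppose first that $\lambda\ge\delta/4$. Take $\cD\subseteq\cR_1\setminus\cK$ of size $k$ in instance $1$, and $\cD=\emptyset$ in instance $2$. With $s=f$, equation \eqref{eq:entry} gives $\Gamma\ge\lambda+H\delta^2/8$.

Suppose next that $\lambda<\delta/4$, so that $|\cK|>3h/4$. Take the same set $\cD\subseteq\cK$ of size $k$ in both instances. Its fraction lies in $[\delta/8,\delta/3]$ in both, so $W_j(f)\ge\delta^2/(8(1-\gamma))$. Add a state $s$ at which action $0$ stays at $s$ and action $1$ leads to $f$. Make it an $(x,\cR_1\setminus\cK)$-state in instance $1$ and an $(x,\emptyset)$-state in instance $2$, where
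\[
x=\min\Big\{2,\ \delta+\frac{H\delta^2}{16},\ \frac{\delta^2}{16\lambda}\Big\}.
\]
Put $p_1=\lambda$ and $p_2=0$. We claim that $W_j(s)=p_jx/(1-\gamma)$. This value is at most $\delta^2/(16(1-\gamma))$, and it solves the Bellman equation for action $0$. With this value, \eqref{eq:gadget} shows that action $1$ is worse by
\[
2-x-2p_j+\gamma\big(W_j(f)-W_j(s)\big)\ge2-x-2\lambda+\frac{H\delta^2}{16}\ge2-\frac{3\delta}{2}>g .
\]
This proves the claim and the gap condition at $s$. By \eqref{eq:entry}, $\Gamma=\lambda+H\lambda x$.

In both cases,
\[
\Gamma\ge\lambda+\frac{H}{16}\min\{\delta^2,\,2\lambda,\,\lambda(2\delta+H\delta^2)\}>\frac{\rho(\lambda)}{16},
\]
which proves (b).

\emph{Part (c).} Since $h\ge8$, we can take the pair constructed in (b) for $\delta=1/2$. All its gaps exceed $1\ge g$. The minimum in the last display is at least $\lambda/4$, so $\Gamma>\lambda/(64(1-\gamma))\ge2g$.

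Add an absorbing state $o$ at which all agents have the values $(0,2)$, so that $W_j(o)=0$. Redirect action $1$ at $e$ to $o$, and set $q_l(e,1)=\frac12(Q_1^*(e,0)+Q_2^*(e,0))$ for all agents in both instances. No action leads to $e$, so $Q_j^*(e,0)$ is unchanged, while $Q_j^*(e,1)$ equals this midpoint. Both instances now have gap $\Gamma/2>g$ at $e$, with different optimal actions there.

\emph{Part (a).} We first construct the graph. Let $\cK$ be a clique on $(2F+1)^2$ nodes, divided into $2F+1$ blocks of equal size. For $j=1,2$, add a set $\cA_j$ of $m\ge2F+1$ new nodes. Of these, $2F+1$ are gateways, each joined to all nodes of a different block. Every other node of $\cA_j$ is joined to all gateways of $\cA_j$.

The clique is $(2F+1)$-robust, because each node in the smaller of two disjoint subsets has at least $|\cK|/2\ge2F+1$ neighbors outside that subset. Adding a node with at least $r$ neighbors preserves $r$-robustness \cite{leblanc2013}. Indeed, the new node alone is $r$-reachable, and any other pair of sets restricts to a pair of nonempty sets in the old graph. Hence our graph is $(2F+1)$-robust.

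Each node outside $\cA_j$ has at most one neighbor in $\cA_j$, so both sets are $F$-local. For $n\in\cK$, we have $\cK_n(\cA_1\cup\cA_2)=\cK$. Moreover, $|\cR_1|=|\cR_2|=|\cK|+m$, and $\lambda=m/(|\cK|+m)\to1$ as $m\to\infty$.

If $\delta=0$, the one-state pair from (b) gives the error bound. Otherwise, choose a rational $p\in(0,\delta)$ and an integer $L$ with $p/L<2(\delta-p)$. Choose $m$ large enough that $\lambda\ge p$, and such that $p|\cR_1|/L$ is an integer. Let $\cU=\{0,1,\dots,L\}$, and let $e$ lead to an absorbing state $s$.

At $s$, the default values are $0$ for action $0$ and $2-p$ for every other action. In instance $1$, choose disjoint groups $\cD_1,\dots,\cD_L\subseteq\cR_1\setminus\cK$, each of size $p|\cR_1|/L$. For the agents in $\cD_u$, change the value of action $0$ to $1$ and the value of action $u$ to $1-p$. In instance $1$, we then have
\[
\bar q(s,0)=p,\qquad \bar q(s,u)=2-p-p/L\quad(u\ne0),\qquad \bar a(s,0)=p^2 .
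\]
The gap at $s$ is $2-2p-p/L>g$, and $W_1(s)=p^2/(1-\gamma)$. In instance $2$, all regular agents have the same costs, the gap at $s$ is $2-p>g$, and $W_2=0$. By \eqref{eq:entry}, $\Gamma=\lambda+Hp^2$. This exceeds $1+H\delta^2-\varepsilon$ when $p$ is close to $\delta$ and $m$ is large.

Finally, let $0<g<2$, and take one state and two actions. Give the agents of $\cK$ the values $(0,0)$. Give those of $\cR_1\setminus\cK$ the values $(1,-1)$ in instance $1$, and those of $\cR_2\setminus\cK$ the values $(-1,1)$ in instance $2$. Both instances have spread $1$ and gap $2\lambda$, which is at least $g$ for large $m$. Their optimal actions differ, so no algorithm learns the policy.

\end{document}
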